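# A Randomized Approximation Scheme for Decentralized Robust Positively Invariant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of coupled linear subsystems with bounded, full-dimensional disturbances has a robust positively invariant (RPI) set of product form exactly when the 1-radius $\rho$ of its couplings is less than one. It is shown that, for rational data, a randomized algorithm computes $\rho$ to relative accuracy $\epsilon$ in time polynomial in $1/\epsilon$ and the size of the data, with no restriction on the subsystem dimensions. If $\rho<1$ and the disturbance sets are suitably centred polytopes, a product RPI set within a factor $1+\epsilon$ of the minimal one is obtained, with high probability, in time that is also polynomial in $1/(1-\rho)$. By contrast, a description by inequalities in the state may need exponentially many of them, and deciding existence exactly is NP-hard.

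## I. Introduction

This note concerns the network of discrete-time linear subsystems

$$x_i^+=\sum_{j=1}^N A_{ij}x_j+w_i,\qquad x_i\in\mathbb R^{n_i},\quad w_i\in\mathbb W_i,\quad i=1,\dots,N. \tag{1}$$

We seek a *decentralized* robust positively invariant (dRPI) set, meaning non-empty compact sets $\mathcal R_1,\dots,\mathcal R_N$ such that

$$\bigoplus_{j=1}^N A_{ij}\mathcal R_j\oplus\mathbb W_i\subseteq\mathcal R_i,\qquad i=1,\dots,N. \tag{2}$$

Equivalently, $\mathcal R_1\times\dots\times\mathcal R_N$ is RPI for (1). Any feedback gains are fixed and included in the $A_{ij}$.

Such sets underlie decentralized and plug-and-play model predictive control, in which each subsystem treats its neighbours as disturbances. They have been sought through small-gain conditions [2], scalings of sets of prescribed shape [3], matrix inequalities [4] and iterated linear programs (LPs) over zonotopes [5]. Several of these methods also design controllers. Their conditions are sufficient only, so a failure may be due either to the network or to the method.

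Trodden [1] showed that a single LP gives the smallest RPI polytope with prescribed normal vectors, and pointed to plug-and-play control as an application. With a block-diagonal matrix of normals, that LP gives the smallest dRPI set having those normals, if there is one. This leaves open whether one can efficiently find a dRPI set that competes with sets of *every* shape. For a single system, a truncated Minkowski series does so [10]. For a network, the series has one term for each path in the coupling graph, so its truncations have exponential size.

Even the existence question leads to a known computational difficulty. It is governed by the *1-radius* $\rho$ of the couplings, the case $p=1$ of the $p$-radius, which also arises in wavelet theory and in randomly switched systems. Protasov [6] described it by invariant sets. There are formulas for even $p$ and, for integer $p$, for matrices that share an invariant cone. For the general case, see the algorithms and bounds of [6]–[8]. The general schemes with guaranteed accuracy that we know of are exponential in the dimension or in $1/\epsilon$. The limiting case $p=\infty$, the joint spectral radius, is NP-hard to approximate [9].

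We prove two main results, both for rational data.

1. The 1-radius has a fully polynomial randomized approximation scheme (Theorem 2). So does the $p$-radius for each fixed positive integer $p$. No positivity or irreducibility is assumed.
2. If $\rho<1$ and the $\mathbb W_i$ are suitably centred polytopes, a dRPI set within a factor $1+\epsilon$ of the minimal one can be computed in randomized time polynomial in the size of the data, $1/\epsilon$ and $1/(1-\rho)$ (Theorem 3).

To our knowledge, both are new. The algorithms may err with a probability $\delta$ chosen by the user, at a cost polynomial in $\log(1/\delta)$. When no error occurs, (2) holds exactly. The sets are returned as Minkowski sums of linear images of the $\mathbb W_j$, for which testing membership and tightening constraints are LPs.

The method alternates set propagation with compression, as is done in zonotopic reachability [11] and in approximate counting [12]. The compression is by importance sampling, which goes back to Schechtman [13]; sharper forms for symmetric sets appear in [14], [15]. Two further steps are needed for an infinite horizon. A variant of an inequality of Bochi [16] shows that polynomially many iterations suffice, however badly conditioned the network is. Averaging the random iterates then gives a set that is exactly invariant.

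Section II treats existence and bounds the number of iterations. Section III gives the algorithms. Section IV uses examples to show the limits of prescribed normals and of exact computation, and derives a test for plugging in a subsystem. Section V concludes.

*Notation:* The total dimension is $n=\sum_i n_i$, and $d=\max_i n_i$. The Minkowski sum is $\oplus$, and the support function is $h(\mathcal X,y)=\max_{x\in\mathcal X}y^\top x$. For a matrix, $\|\cdot\|$ is the spectral norm and $|\cdot|$ the entrywise absolute value. Vector inequalities are entrywise, and $\mathcal B(z)=\{x:|x|\le z\}$. For compact convex sets we use the cancellation law: $\mathcal X\oplus\mathcal Z\subseteq\mathcal Y\oplus\mathcal Z$ implies $\mathcal X\subseteq\mathcal Y$. Polytopes are given by inequalities, and the *size* of the data is their total bit length.

## II. Existence and settling time of the minimal dRPI set

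A *family* is a tuple $\mathcal X=(\mathcal X_1,\dots,\mathcal X_N)$ of non-empty compact sets $\mathcal X_i\subset\mathbb R^{n_i}$, which we identify with their product. Define

$$(\mathcal A\mathcal X)_i\triangleq\bigoplus_j A_{ij}\mathcal X_j .$$

Then (2) reads $\mathcal A\mathcal R\oplus\mathbb W\subseteq\mathcal R$. The operator $\mathcal A$ preserves inclusions and commutes with Minkowski sums and scalings.

A *path* of length $|\pi|=k\geq 0$ is a sequence $\pi=(i_0,\dots,i_k)$ of subsystems. Its matrix is $A_\pi=A_{i_ki_{k-1}}\cdots A_{i_1i_0}$, or the identity if $k=0$. Thus $(\mathcal A^k\mathcal X)_i$ is the sum of $A_\pi\mathcal X_{i_0}$ over the paths of length $k$ that end at $i$.

**Definition 1.** The 1-radius of (1) is

$$\rho\triangleq\lim_{k\to\infty}\Big(\sum_{|\pi|=k}\|A_\pi\|\Big)^{1/k}.$$

For a family $\mathcal C$ of unit balls of norms, let

$$\|\mathcal A^k\|_{\mathcal C}\triangleq\min\{s\ge0:\mathcal A^k\mathcal C\subseteq s\mathcal C\}.$$

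This sequence is submultiplicative, and a change of $\mathcal C$ alters it by a factor bounded independently of $k$. Let

$$M_k\triangleq\sum_{|\pi|=k}|A_\pi|\in\mathbb R^{n\times n},$$

with each term placed in block $(i_k,i_0)$. Evaluating support functions along the coordinate axes shows that

$$\mathcal B(M_kz)\text{ is the smallest box containing }\mathcal A^k\mathcal B(z). \tag{3}$$

In particular, for unit cubes $\|\mathcal A^k\|_{\mathcal C}$ is the largest row sum of $M_k$. Hence the limit in Definition 1 exists, and for every $\mathcal C$,

$$\rho=\lim_k\|\mathcal A^k\|_{\mathcal C}^{1/k}=\inf_{k\ge1}\|\mathcal A^k\|_{\mathcal C}^{1/k}. \tag{4}$$

The first assumption below holds throughout. The second is used only where stated.

**Assumption 1.** Each $\mathbb W_i$ is a non-empty polytope with $-\mathbb W_i\subseteq\kappa\mathbb W_i$, where $1\le\kappa\le d$.

**Assumption 2.** The origin is an interior point of each $\mathbb W_i$.

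**Remark 1.** Assumption 1 implies $0\in\mathbb W_i$, and holds with $\kappa=1$ for symmetric sets. When $\rho<1$, it is only a choice of origin. The condition $-(\mathbb W_i-c_i)\subseteq d(\mathbb W_i-c_i)$ is a system of linear inequalities in $c_i$, and the centroid satisfies it [19]. The matrix $A=[A_{ij}]$ has spectral radius at most $\rho$, because $|A^k|\le M_k$. We may therefore shift $w$ by $c$ and $x$ by $(I-A)^{-1}c$.

Write $\mathcal F^{[t]}=\bigoplus_{k<t}\mathcal A^k\mathbb W$, with $\mathcal F^{[0]}=\{0\}$. These families increase with $t$.

**Theorem 1 (Adapted from Protasov [6]).** *If $\rho<1$, then $\mathcal F\triangleq\bigoplus_{k\ge0}\mathcal A^k\mathbb W$ satisfies $\mathcal A\mathcal F\oplus\mathbb W=\mathcal F$ and is contained in every dRPI set. Under Assumption 2, a dRPI set exists only if $\rho<1$.*

*Proof.* Every dRPI set satisfies $\mathcal A^t\mathcal R\oplus\mathcal F^{[t]}\subseteq\mathcal R$. If $\rho<1$, the series converges by (4), and its sum solves the fixed-point equation. Also $\mathcal A^t\mathcal R\to\{0\}$, so $\mathcal F\subseteq\mathcal R$.

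Conversely, suppose a dRPI set exists. It contains a translate of each $\mathcal F^{[t]}$, and $0\in\mathcal F^{[t]}$. So these families are uniformly bounded and converge to a convex $\mathcal F$ with $\mathcal A\mathcal F\oplus\mathbb W=\mathcal F$. By Assumption 2, $\mathcal F\subseteq\Gamma\mathbb W$ for some $\Gamma\ge1$. Then $\mathcal A\mathcal F\oplus\Gamma^{-1}\mathcal F\subseteq\mathcal F$, and cancellation gives

$$\mathcal A\mathcal F\subseteq(1-1/\Gamma)\mathcal F. \tag{5}$$

Since $\mathcal F$ is a bounded neighbourhood of the origin, $\rho\le1-1/\Gamma$. ∎

The product form is conservative for (1) itself. It is exact, however, if the links have unknown time-varying delays.

**Proposition 1.** *Suppose Assumption 2 holds and each $A_{ii}$ has spectral radius less than one. Consider*

$$x_i(t+1)=A_{ii}x_i(t)+\sum_{j\ne i}A_{ij}x_j(\tau_{ij}(t))+w_i(t),\qquad x(0)=0,$$

*with arbitrary $\tau_{ij}(t)\in\{0,\dots,t\}$. The set of values that $x_i$ can take is $\bigcup_k\mathcal F^{[k]}_i$. These sets are all bounded if and only if $\rho<1$, and their closures are then the $\mathcal F_i$.*

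*Proof.* By induction, $x(t)\in\mathcal F^{[t]}$. For the converse, we show by induction on $k$ that, for every $i$ and $z\in\mathcal F_i^{[k]}$, any finite trajectory can be continued until $x_i=z$.

For $k=0$, take $\tau_{ij}=0$ and $w_i=0$ until $-A_{ii}x_i\in\mathbb W_i$, and then apply that disturbance. For $z\in\mathcal F_i^{[k+1]}$, write $z=\sum_jA_{ij}z_j+w$ with $z_j\in\mathcal F_j^{[k]}$ and $w\in\mathbb W_i$. Reach the values $z_j$ one after another, with $z_i$ last. Choosing the $\tau_{ij}$ to recall them, and applying $w$, gives $x_i=z$. The last claim follows from the proof of Theorem 1. ∎

For scalar subsystems, $\rho$ is the spectral radius of $|A|$, and $\rho<1$ is the condition of Chazan and Miranker [17].

The next lemma controls the convergence in (4). Its constant depends on neither the matrices nor $\mathcal C$.

**Lemma 1.** *For every family $\mathcal C$ of unit balls and all integers $k\ge1$, $m>n$,*

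$$\|\mathcal A^{mk}\|_{\mathcal C}\le(4d^2)^m\,\rho^{k(m-n)}\,\|\mathcal A^k\|_{\mathcal C}^{\,n}. \tag{6}$$

*Proof.* Fix $\lambda>\rho$. The family $\mathcal E=\bigoplus_{l\ge0}\lambda^{-l}\mathcal A^l\mathcal C$ consists of unit balls and satisfies $\mathcal A\mathcal E\subseteq\lambda\mathcal E$.

By John's theorem [19], each of $\mathcal C_i$ and $\mathcal E_i$ is within a factor $\sqrt d$ of a centred ellipsoid. Choose coordinates in $\mathbb R^{n_i}$ that diagonalize both ellipsoids. This changes neither side of (6). An axis-aligned ellipsoid is within a factor $\sqrt d$ of a box, so there are positive $u,v\in\mathbb R^n$ with

$$\mathcal B(u)\subseteq\mathcal C\subseteq d\,\mathcal B(u),\qquad\mathcal B(v)\subseteq\mathcal E\subseteq d\,\mathcal B(v).$$

Let $M=M_k$ in these coordinates, and $\alpha=d\|\mathcal A^k\|_{\mathcal C}$. By (3),

$$Mu\le\alpha u,\qquad Mv\le d\lambda^kv.$$

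Thus $\|M\|_u\le\alpha$, where $\|\cdot\|_u$ is the operator norm induced by $\max_l|x_l|/u_l$. The spectral radius $\beta$ of $M$ satisfies $\beta\le\min\{\alpha,d\lambda^k\}$.

Let $z_0,\dots,z_{n-1}$ be the eigenvalues of $M$. Newton interpolation and the Cayley–Hamilton theorem give

$$M^m=\sum_{j=0}^{n-1}c_j\prod_{l<j}(M-z_lI),$$

where $c_j$ is the sum of the $\binom mj$ monomials of degree $m-j$ in $z_0,\dots,z_j$. Therefore

$$\|M^m\|_u\le\sum_{j<n}\binom mj\beta^{m-j}(2\alpha)^j\le2^m\beta^{m-n}(2\alpha)^n.$$

Applying (3) $m$ times gives $\mathcal A^{mk}\mathcal C\subseteq d\,\mathcal B(M^mu)\subseteq d\|M^m\|_u\,\mathcal C$. Hence

$$\|\mathcal A^{mk}\|_{\mathcal C}\le2^{m+n}d^{m+1}\lambda^{k(m-n)}\|\mathcal A^k\|_{\mathcal C}^n.$$

Since $2^{m+n}d^{m+1}\le(4d^2)^m$, letting $\lambda\downarrow\rho$ proves (6). ∎

**Definition 2.** For $\rho<1$, a *settling time* is a positive integer $K$ with $\mathcal A^K\mathcal F\subseteq\frac12\mathcal F$.

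Because $\mathcal A\mathcal F\subseteq\mathcal F$, any integer larger than a settling time is also one.

**Lemma 2.** *Suppose $\rho<1$. Then*

$$K=2n\left\lceil\frac{\ln(32\kappa d^4)}{1-\rho}\right\rceil \tag{7}$$

*is a settling time. If $\mathcal F\subseteq\Gamma\mathbb W$ with $\Gamma\geq1$, then so is $\lceil\Gamma\rceil$.*

*Proof.* Each $A_{ij}$ maps the span of $\mathcal F_j$ into the span of $\mathcal F_i$. Restricting to these spans does not increase $n$, $d$ or $\rho$, so we may take $\mathcal F$ to be full-dimensional.

Let $\mathcal C=\mathcal F\cap(-\mathcal F)$. Assumption 1 gives $-\mathcal F\subseteq\kappa\mathcal F$, so $\mathcal C\subseteq\mathcal F\subseteq\kappa\mathcal C$. Also $\mathcal A\mathcal C\subseteq\mathcal C$. Apply (6) with $m=2n$ and $k=K/(2n)$. As $\rho^k\le e^{-k(1-\rho)}$,

$$\|\mathcal A^K\|_{\mathcal C}\le(16d^4\rho^k)^n\le\frac1{2\kappa}.$$

Thus $\mathcal A^K\mathcal F\subseteq\kappa\mathcal A^K\mathcal C\subseteq\frac12\mathcal F$. The second claim follows from (5) and $e^{-1}<\frac12$. ∎

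## III. Computing the radius and a near-minimal set

From here on the data are rational. An *$r$-term set* is a set

$$\bigoplus_{s=1}^rG_s\mathbb W_{j_s},$$

stored as the list of matrices $G_s$ and indices $j_s$. Applying $\mathcal A$ multiplies the number of terms by up to $N$. Lemma 3 brings that number back down.

We use the following result of Awerbuch and Kleinberg [18]. Let $\mathcal S$ be a compact set that spans $\mathbb R^d$. With polynomially many linear optimizations over $\mathcal S$, and polynomial further work, one can find a basis of points of $\mathcal S$ in which every point of $\mathcal S$ has coordinates in $[-2,2]$.

**Lemma 3 (Reduction).** *Let $\mathcal X=\bigoplus_{s=1}^L\mathcal X_s$ be an $L$-term set in dimension at most $d$. Let $1/\eta$ be a positive integer and $\delta\in(0,1)$. A randomized algorithm finds weights $\theta_s\ge0$, of which at most*

$$r=O\Big(\frac{\kappa d}{\eta^2}\Big(d\log\frac{2\kappa d}\eta+\log\frac1\delta\Big)\Big)$$

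*are non-zero, such that with probability at least $1-\delta$,*

$$\mathcal X\subseteq\operatorname{Red}_\eta(\mathcal X)\triangleq\bigoplus_s\theta_s\mathcal X_s\subseteq(1+\eta)\mathcal X. \tag{8}$$

*The time is polynomial in the size of $\mathcal X$ and in $r$. Each weight has $O(\log(Lr))$ bits.*

*Proof.* Discard the terms equal to $\{0\}$ and work in the span of $\mathcal X$. Put

$$\omega_s(y)=h(\mathcal X_s,y)+h(\mathcal X_s,-y),\qquad\omega=\sum_s\omega_s,\qquad h=h(\mathcal X,\cdot).$$

Then $\omega$ is a norm, and $h\le\omega\le2\kappa h$ by Assumption 1.

Apply the quoted result to $\mathcal X\oplus(-\mathcal X)$, over which linear optimization is an LP. It gives a basis $(b_l)$, with dual basis $(p_l)$, such that $|y^\top b_l|\le\omega(y)$ and $\omega(p_l)\le2$. Since $y=\sum_l(y^\top b_l)p_l$,

$$\omega_s(y)\le\tau_s\,\omega(y),\qquad\text{where }\tau_s=\sum_l\omega_s(p_l)\text{ and }\sum_s\tau_s\le2d.$$

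Let $Q$ be the power of two in $[2L,4L)$, and $q_s=\lceil Q\tau_s/(4d)\rceil/Q$. Then $\sum_sq_s\le\frac12+L/Q\le1$. Let the random function $\xi$ equal $h(\mathcal X_s,\cdot)/q_s$ with probability $q_s$, and zero with the remaining probability. Its mean is $h$, and

$$0\le\xi\le4d\,\omega\le8\kappa d\,h.$$

With respect to $\omega$, the function $\xi$ is $4d$-Lipschitz and $h$ is $1$-Lipschitz.

Let $\tilde h$ be the average of $r$ independent copies of $\xi$. For fixed $y\ne0$, the Chernoff bound gives

$$\Pr\Big[|\tilde h(y)-h(y)|>\frac\eta6h(y)\Big]\le2\exp\Big(-\frac{\eta^2r}{864\kappa d}\Big).$$

The sphere $\{\omega=1\}$ has a net of mesh $\zeta=\eta/(72\kappa d)$ with at most $(3/\zeta)^d$ points. For $r$ of the stated order, with probability at least $1-\delta$, the displayed event occurs at no point of the net. For every $y$ on the sphere we then have, using $h(y)\ge1/(2\kappa)$,

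$$|\tilde h(y)-h(y)|\le(4d+2)\zeta+\frac\eta6h(y)\le\frac\eta3h(y).$$

Consequently $h\le\tilde h/(1-\eta/3)\le(1+\eta)h$. This is (8) with $\theta_s=k_s/(rq_s(1-\eta/3))$, where $k_s$ is the number of times that $s$ was drawn. The bounds on time and bit length follow from these formulas. ∎

For a family, $\operatorname{Red}_\eta$ acts on each component, with fresh random bits at every call.

**Theorem 2.** *Given the matrices $A_{ij}$ and $\epsilon,\delta\in(0,1)$, a randomized algorithm returns a number $\hat\rho$ such that*

$$\rho\le\hat\rho\le(1+\epsilon)\rho$$

*with probability at least $1-\delta$. The time is polynomial in the size of the data, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* Let $\mathcal C$ be the family of unit cubes, $S_t=\|\mathcal A^t\|_{\mathcal C}$, and $\Delta$ the least common denominator of the entries of the $A_{ij}$. Choose

$$k=\Big\lceil\frac{8\ln(4d^2)}\epsilon\Big\rceil,\qquad m=\Big\lceil\frac{8n\ln(3+\Delta S_1)}\epsilon\Big\rceil,\qquad T=mk.$$

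Then $T$ is polynomially bounded. We claim that

$$\rho\le S_T^{1/T}\le e^{\epsilon/4}\rho. \tag{9}$$

The lower bound is (4). If $\rho=0$, then (6) gives $S_T=0$. If $\rho>0$, each $\Delta^tS_t$ is a positive integer, so $\rho\ge1/\Delta$. Using (6) and $S_k\le S_1^k$,

$$S_T^{1/T}\le\rho\,(4d^2)^{1/k}(S_1/\rho)^{n/m}\le\rho\,(4d^2)^{1/k}(\Delta S_1)^{n/m}\le e^{\epsilon/4}\rho.$$

Now use Lemma 3 with the cubes in place of the $\mathbb W_j$, with $\eta=1/\lceil4/\epsilon\rceil$, and with failure probability $\delta/(NT)$ per call. Compute

$$\mathcal Z^0=\mathcal C,\qquad\mathcal Z^{t+1}=\operatorname{Red}_\eta(\mathcal A\mathcal Z^t),\qquad t=0,\dots,T-1.$$

With probability at least $1-\delta$, every call succeeds, and

$$\mathcal A^T\mathcal C\subseteq\mathcal Z^T\subseteq(1+\eta)^T\mathcal A^T\mathcal C.$$

The least $s$ with $\mathcal Z^T\subseteq s\mathcal C$ is found from $n$ support function values. By (9), $\rho\le s^{1/T}\le e^{\epsilon/2}\rho$. Return $s^{1/T}$, rounded up with relative error at most $\epsilon/8$. This suffices because $e^{5\epsilon/8}\le1+\epsilon$.

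Each call receives at most $Nr$ terms. Each stored matrix is a product of at most $T$ couplings and $T$ weights, so all bit lengths remain polynomial. ∎

**Corollary 1.** *For each fixed positive integer $p$, the conclusion of Theorem 2 holds for the $p$-radius*

$$\rho_p=\lim_{k\to\infty}\Big(N^{-k}\sum_{i_1,\dots,i_k}\|B_{i_k}\cdots B_{i_1}\|^p\Big)^{1/(pk)}$$

*of arbitrary rational square matrices $B_1,\dots,B_N$ of equal size.*

*Proof.* Take $A_{ij}=B_i^{\otimes p}/N$ for all $j$. Since $\|B^{\otimes p}\|=\|B\|^p$, this network has $\rho=\rho_p^{\,p}$. ∎

We now compute the set. Given a settling time $K$, put $\eta=1/\lceil24K/\epsilon\rceil$ and $T=8/\eta$. The procedure is

$$\mathcal Z^0=\{0\},\qquad\mathcal Z^{t+1}=(1+\eta)^2\operatorname{Red}_\eta(\mathcal A\mathcal Z^t\oplus\mathbb W),\qquad t=0,\dots,T-1, \tag{10a}$$

$$\bar{\mathcal Z}=\frac1T\bigoplus_{t=0}^{T-1}\mathcal Z^t,\qquad\mathcal R=\operatorname{Red}_\eta(\bar{\mathcal Z}). \tag{10b}$$

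Each call of Lemma 3 is made with failure probability $\delta/(N(T+1))$.

**Theorem 3.** *Suppose Assumption 1 holds, $\rho<1$, and $\epsilon,\delta\in(0,1)$.*

*(i) Given a settling time $K$, procedure (10) returns, with probability at least $1-\delta$, a dRPI set such that*

$$\mathcal F\subseteq\mathcal R\subseteq(1+\epsilon)\mathcal F.$$

*Each $\mathcal R_i$ is an $r$-term set with*

$$r=O\Big(\frac{\kappa dK^2}{\epsilon^2}\Big(d\log\frac{2\kappa dK}\epsilon+\log\frac N\delta\Big)\Big). \tag{11}$$

*The time is polynomial in the size of the data, $K$, $1/\epsilon$ and $\log(1/\delta)$.*

*(ii) Without knowledge of $K$ or $\rho$, a dRPI set of the same accuracy is obtained, with probability at least $1-\delta$, in time polynomial in the size of the data, $1/(1-\rho)$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* The bound (11) comes from Lemma 3, and the time is bounded as in Theorem 2. With probability at least $1-\delta$ every call succeeds, which we now assume. With $\mu=(1+\eta)^3$,

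$$(1+\eta)^2(\mathcal A\mathcal Z^t\oplus\mathbb W)\subseteq\mathcal Z^{t+1}\subseteq\mu(\mathcal A\mathcal Z^t\oplus\mathbb W). \tag{12}$$

We first prove accuracy. Use the right inclusion in (12), the identity $\mu^{k+1}=1+(\mu-1)\sum_{l=0}^k\mu^l$, and $\bigoplus_{k\ge l}\mathcal A^k\mathbb W=\mathcal A^l\mathcal F$. They give

$$\mathcal Z^t\subseteq\bigoplus_{k<t}\mu^{k+1}\mathcal A^k\mathbb W\subseteq\mathcal F\oplus(\mu-1)\bigoplus_{l<t}\mu^l\mathcal A^l\mathcal F.$$

Now $\mu-1\le4\eta\le\epsilon/(6K)$, so $\mu^K\le e^{1/6}<6/5$. Also $\mathcal A^l\mathcal F\subseteq2^{-\lfloor l/K\rfloor}\mathcal F$, and

$$\sum_{l\ge0}\mu^l2^{-\lfloor l/K\rfloor}\le\frac{K\mu^K}{1-\mu^K/2}\le3K.$$

Therefore

$$\mathcal Z^t\subseteq(1+\epsilon/2)\mathcal F\quad\text{for all }t\le T, \tag{13}$$

and $\mathcal R\subseteq(1+\eta)(1+\epsilon/2)\mathcal F\subseteq(1+\epsilon)\mathcal F$.

Next we prove invariance. For $t\ge K$,

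$$\mathcal F=\mathcal F^{[t]}\oplus\mathcal A^t\mathcal F\subseteq\mathcal F^{[t]}\oplus\tfrac12\mathcal F.$$

By cancellation and the left inclusion in (12), $\frac12\mathcal F\subseteq\mathcal F^{[t]}\subseteq\mathcal Z^t$. Since $T\ge2K$, it follows that $\frac14\mathcal F\subseteq\bar{\mathcal Z}$. Together with (13), this gives $\mathcal Z^T\subseteq8\bar{\mathcal Z}$.

Average the left inclusion in (12) over $t=0,\dots,T-1$. As $\mathcal Z^0=\{0\}$ and $8/T=\eta$,

$$(1+\eta)^2(\mathcal A\bar{\mathcal Z}\oplus\mathbb W)\subseteq\bar{\mathcal Z}\oplus\tfrac1T\mathcal Z^T\subseteq(1+\eta)\bar{\mathcal Z}.$$

Hence

$$\mathcal A\mathcal R\oplus\mathbb W\subseteq(1+\eta)(\mathcal A\bar{\mathcal Z}\oplus\mathbb W)\subseteq\bar{\mathcal Z}\subseteq\mathcal R.$$

So $\mathcal R$ is dRPI, and it contains $\mathcal F$ by Theorem 1. This proves (i).

For (ii), run Theorem 2 for $j=1,2,\dots$, with accuracy $2^{-j}$ and failure probability $\delta2^{-j-1}$. Stop when $\hat\rho\le1-2^{-j}$. If no run fails, this occurs at the latest when $2^{-j}\le(1-\rho)/2$. At the stopping index,

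$$(1-\rho)/4\le2^{-j}\le1-\rho.$$

Replacing $1-\rho$ by $2^{-j}$ in (7) therefore gives a settling time of the required size. Apply (i) with failure probability $\delta/2$. ∎

**Remark 2.** By minimality of $\mathcal F$, if any dRPI set satisfies given state constraints $\mathbb X_i$, then the computed set satisfies $\mathcal R_i\subseteq(1+\epsilon)\mathbb X_i$. Under the hypotheses of Proposition 1, $h(\mathcal R_i,y)$ is also within a factor $1+\epsilon$ of the supremum of $y^\top x_i$ over all disturbances and delays.

**Remark 3.** In each round of (10a), a subsystem needs only the lists held by the subsystems that act on it. If $\mathcal F\subseteq\Gamma\mathbb W$ for a known $\Gamma$, Lemma 2 allows $K=\lceil\Gamma\rceil$. There are then $O(\Gamma/\epsilon)$ rounds, and $N$ enters the list lengths (11) only through its logarithm.

## IV. Examples

A *stage* with matrices $G_1,\dots,G_q$, from subsystem $j$ to subsystem $i$, consists of $q$ intermediate subsystems. The $s$th of these is driven by $G_sx_j$ and drives $i$ through the identity. Condition (2) then implies $\bigoplus_sG_s\mathcal R_j\subseteq\mathcal R_i$. In the first two examples, every $\mathbb W_i$ is a unit cube.

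### A. A network that needs exponentially many normals

Let $d$ be a power of four, and let $H$ be an orthogonal Hadamard matrix, with entries $\pm d^{-1/2}$. Let $D_l$ change the sign of coordinate $l$. Starting and ending at subsystem 1, form a ring of $2d+1$ stages:

- the stages $\{I/2,D_l/2\}$ for $l=1,\dots,d$;
- one stage $\{H/4,H/4\}$;
- the stages $\{I/2,D_l/2\}$ for $l=1,\dots,d$ again.

These stages perform Minkowski symmetrizations, in the spirit of [20]. Every path matrix is a multiple of an orthogonal matrix, and the norms for one circuit sum to $1/2$. So $\rho^{4d+2}=1/2$ and $1-\rho\ge1/(8d+4)$. Theorem 3 therefore runs in time polynomial in $d$ and $1/\epsilon$.

**Proposition 2.** *In any dRPI set for this network, if $\mathcal R_1$ is a polytope, then it has at least $e^{d/16}$ facets.*

*Proof.* Since $\mathbb W_1\subseteq\mathcal R_1$, we can write $\mathcal R_1=\{x:p_l^\top x\le1,\ l=1,\dots,r\}$. Let $h=h(\mathcal R_1,\cdot)$, and let $D,D'$ be independent uniformly random diagonal sign matrices. Define

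$$\bar h(z)=\mathbb E\,h(D'z),\qquad\phi=\bar h(\mathbf 1)>0.$$

The function $\bar h$ is convex and unchanged by sign changes, so it is non-decreasing in each $|z_l|$. By Khintchine's inequality [21], each coordinate of $H^\top Dy$ has mean absolute value at least $\|y\|_2/\sqrt{2d}$. Applying (2) around the ring, and then Jensen's inequality,

$$h(y)\ge\tfrac12\mathbb E\,\bar h(H^\top Dy)\ge\tfrac12\bar h\big(\mathbb E|H^\top Dy|\big)\ge a\|y\|_2,\qquad a=\frac{\phi}{2\sqrt{2d}}.$$

So $\mathcal R_1$ contains the ball of radius $a$, and $\|p_l\|_2\le1/a$ for all $l$.

For a uniformly random sign vector $\sigma$, let $g(\sigma)=\max_lp_l^\top\sigma>0$. The sub-Gaussian maximal inequality gives $\mathbb E\,g\le\sqrt{2\ln r}/a$. The point $\sigma/g(\sigma)$ lies in $\mathcal R_1$, so $h(\sigma)\ge d/g(\sigma)$. Thus

$$\phi=\mathbb E\,h(\sigma)\ge\frac d{\mathbb E\,g}\ge\frac{\phi\sqrt d}{4\sqrt{\ln r}},$$

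which gives $\ln r\ge d/16$. ∎

The LP of [1] therefore needs at least $e^{d/16}$ normals to find any dRPI set for this network, however they are chosen.

### B. Exact computation with planar subsystems

The next result is in the spirit of Kiefer's hardness results for distances between hidden Markov models [22].

**Proposition 3.** *Deciding whether a dRPI set exists is NP-hard under Turing reductions, even for $d=2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither $1/\epsilon$ in Theorem 2 nor $1/(1-\rho)$ in Theorem 3(ii) can be replaced by its logarithm.*

*Proof.* Let positive integers $a_1,\dots,a_m$ be an instance of PARTITION. Take $s\in\{-1,0,1\}$ and a positive integer $\gamma$. Form a ring that leaves a scalar subsystem through $(s,1)^\top$, passes through the stages

$$\left\{\begin{bmatrix}1&a_l\\0&1\end{bmatrix},\begin{bmatrix}1&-a_l\\0&1\end{bmatrix}\right\},\qquad l=1,\dots,m,$$

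and returns through $(1/\gamma,\,0)$. The gains of successive circuits are scalars and multiply, so

$$\rho^{2m+2}=\Sigma(s)/\gamma,\qquad\Sigma(s)=\sum_{\sigma\in\{\pm1\}^m}|s+\sigma^\top a|.$$

By Theorem 1, an existence test determines the integer $\Sigma(s)$ by bisection on $\gamma$. Moreover,

$$\Sigma(1)+\Sigma(-1)-2\Sigma(0)=2\,\#\{\sigma:\sigma^\top a=0\},$$

which decides the instance.

Polynomially many bits of $\rho$ also determine $\Sigma(s)$, which gives the claim about $\epsilon$. Finally, $\log(1/(1-\rho))$ is polynomially bounded in these networks whenever $\rho<1$. In the plane, (2) can be checked for $r$-term sets in polynomial time. Running a faster version of Theorem 3(ii) with a time limit, and checking its output, would therefore decide existence. ∎

### C. Plugging in a subsystem

Consider a *host* network with $\rho<1$, and two of its subsystems $a$ and $b$, possibly equal. A *guest* is any further network whose only couplings with the host go into $a$ and come from $b$. The host can be replaced by a single stage whose size does not depend on $N$, on $\rho$ or on the guest.

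**Proposition 4.** *Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, in time polynomial in the quantities of Theorem 3(ii), one obtains from the host matrices $G_1,\dots,G_r$, with*

$$r=O\big(d^2\epsilon^{-2}(d^2\log(2d/\epsilon)+\log(1/\delta))\big),$$

*such that the following hold for every guest. Here the* reduced *interconnection has the stage $\{G_s\}$, from a copy of $a$ to a copy of $b$, in place of the host.*

*(i) If the reduced interconnection has 1-radius less than one, so does the true one.*

*(ii) If the true interconnection has 1-radius less than one after the guest's couplings into $a$ are multiplied by $1+\epsilon$, then so does the reduced one.*

*Proof.* Let the host's couplings act by left multiplication on states in $\mathbb R^{n_i\times n_a}$. This leaves $\rho$ unchanged, and the subsystem dimensions are at most $d^2$. Take the segment $[-I,I]$ as disturbance set at $a$, and $\{0\}$ elsewhere. Then $\mathcal F_b=\bigoplus_{\pi:a\to b}[-A_\pi,A_\pi]$.

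Apply Theorem 3 and then Lemma 3, each with accuracy at most $\epsilon/3$ and failure probability $\delta/2$. This gives a set $\bigoplus_{s\le r}[-G_s,G_s]$ between $\mathcal F_b$ and $(1+\epsilon)\mathcal F_b$. Its support function at $yx^\top$ shows that, for all $x$ and $y$,

$$\sum_{\pi:a\to b}|y^\top A_\pi x|\le\sum_s|y^\top G_sx|\le(1+\epsilon)\sum_{\pi:a\to b}|y^\top A_\pi x|. \tag{14}$$

By (4), a network has 1-radius less than one exactly when $\sum_\pi|A_\pi|$, taken over all its paths, is finite. This sum is finite within the host and within the stage. For either interconnection, it therefore suffices to consider paths that begin and end in the guest.

Group these paths by their parts outside the host, and consider a group with $q$ excursions through the host. As a function of one excursion $\pi$, each entry of the full path matrix has the form $y^\top A_\pi x$. Apply (14) to the excursions one at a time. The reduced sum for the group then lies, entrywise, between the true sum and $(1+\epsilon)^q$ times the true sum. Each excursion uses exactly one coupling from the guest into $a$, so summing over the groups proves both claims. ∎

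## V. Conclusions

The threshold for the existence of a decentralized RPI set can be approximated in randomized polynomial time, for subsystems of any dimension. Below that threshold, a near-minimal set can be computed in time that is also polynomial in the reciprocal of the margin. Prescribed normals cannot achieve this in general, and the dependence on the margin cannot be made logarithmic unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The exponents have not been optimized, and the algorithms have not been tested numerically. Deterministic versions, and the joint design of the feedback gains, are not settled here.
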